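# Identifying the Direction of Time with High-Order Markov Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Switching Models (MSMs) with analytic Gaussian transitions have identifiable regimes and causal graphs, provided that the competing models agree on the direction of time. We ask when the same data, read backwards, also follow an MSM. This happens exactly when every regime path is generated by a Levinson recursion whose partial correlations may depend on the intermediate observations. For additive noise, the classification has a sharp threshold in the lag order $M$. A non-linear regime always reveals the direction of time if $M=1$, or if the series is scalar and $M\le 3$. In every other case we construct a stationary non-linear autoregression with additive Gaussian noise that equals its own reversal in law. We also show that freely switching, non-degenerate regimes admit a backward model of bounded size only when they differ in nothing but their last partial correlation.

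## 1 Introduction

Regime-dependent causal discovery explains a nonstationary time series by finitely many causal mechanisms and a hidden sequence that selects among them (Saggioro et al., 2020). MSMs (Hamilton, 1989) make this explanation identifiable. Balsells-Rodas et al. (2024a) prove this for first-order analytic Gaussian transitions, and Balsells-Rodas et al. (2024b) for any lag order and any switching law. Later work treats latent dynamics and recurrent switching (Balsells-Rodas et al., 2026a,b), as well as instantaneous effects and exponential families (Hulsman et al., 2026). In all of these results, the models being compared run in the same direction.

Whether the direction can itself be inferred is a classical test of a causal model class. For linear processes, Gaussian noise hides the direction and non-Gaussian noise generally reveals it (Weiss, 1975; Peters et al., 2009; Bauer et al., 2016). See Bhandari (2026) for recent measures of temporal asymmetry. For two variables with additive Gaussian noise and a Gaussian cause, any non-linearity reveals the direction (Hoyer et al., 2008). This extends to graphs whose mechanisms are non-linear in every parent (Peters et al., 2014), and Rothenhäusler et al. (2018) describe the equivalence classes of partially linear additive mechanisms. These identifiability results concern a single regime, and they do not cover general interactions between lags.

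In this work we classify the high-order MSMs whose reversal is again an MSM (Section 3.1). The backward model may have its own order, regimes and switching law. We then determine the dimensions and orders in which non-linearity identifies the direction (Section 3.2), and show when switching alone does so (Section 3.3). Section 4 gives the non-linear reversible processes, which have no first-order counterpart.

The main difficulty is that forward and backward trajectories factorise in opposite orders, so the existing linear independence results cannot compare them. We use the transcendence theorem of Ax (1971) to show that a mixture can only be reversed one path at a time. For a single component, this step reduces to the classical description of densities with Gaussian conditionals (Arnold et al., 1999). The recursion that appears is that of Whittle (1963) and Morf et al. (1978). In the scalar case, its state-dependent version is a non-simplified Gaussian D-vine (Bedford and Cooke, 2002; Acar et al., 2012). Our contribution is to show that this construction accounts for every reversible MSM, and to determine when it is compatible with additive noise.

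## 2 Background

**Gaussian chains.** Let $x_t\in\mathbb R^d$. A *Gaussian kernel* is a conditional density $\mathcal N(x;m(h),\Sigma(h))$ whose moments are real analytic in $h$, with $\Sigma(h)\succeq\epsilon I$ for some $\epsilon>0$ and all $h$. A *Gaussian chain* is a density $\prod_t f_t(x_t\mid x_{1:t-1})$ in which every $f_t$ is a Gaussian kernel. Non-degenerate Gaussian densities are examples.

**Markov Switching Models.** For $T>M\ge1$, let $\mathcal M^T_M$ be the family of densities

$$
p=\sum_{s=s_{M:T}}c(s)\,p_s,\qquad p_s(x_{1:T})=\pi_{s_M}(x_{1:M})\prod_{t=M+1}^T f_{s_t}(x_t\mid x_{t-M:t-1}).\tag{1}
$$

The initial laws $\pi_1,\dots,\pi_{K_0}$ are distinct Gaussian chains, the regimes $f_1,\dots,f_K$ are distinct Gaussian kernels, and the switching law $c$ is arbitrary. The numbers $K_0,K$ are finite but unrestricted, and every initial law and regime occurs with positive probability. We call $p_s$ a *path law* when $c(s)>0$.

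This is the family of Balsells-Rodas et al. (2024b) with two changes. Their initial laws are Gaussian, whereas we allow Gaussian chains. We also bound the covariances from below, which is automatic in their causal results, where covariances are constant.

We write $\overline{\mathcal M}{}^T_M$ for the larger family in which $x_{1:M}$ has an arbitrary density given $s_{M+1:T}$. It contains every length-$T$ window of a stationary MSM.

**Additive noise.** A model has *additive noise* if every regime has constant covariance. We write $\mathcal A^T_M\subset\mathcal M^T_M$ for this subfamily, and call a regime *non-linear* if its mean is not affine. With diagonal covariances, the causal graph of a regime records the lagged coordinates on which each coordinate of its mean depends.

## 3 Identifiability Analysis

Write $p^{\leftarrow}(x_1,\dots,x_T)=p(x_T,\dots,x_1)$.

**Definition 3.1.** A member $p$ of a family $\mathcal C$ is *two-way* in $\mathcal C$ if $p^\leftarrow\in\mathcal C$. Otherwise its *direction is identifiable* in $\mathcal C$.

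Being two-way is weaker than $p^\leftarrow=p$, since the backward mechanisms may differ from the forward ones.

### 3.1 Reversing High-Order MSMs

**Definition 3.2.** Choose vectors $\mu_t$, positive definite matrices $\Gamma_t$, and, for $1\le a<b\le T$, analytic $d\times d$ matrix functions $R_{a,b}(x_{a+1:b-1})$ whose operator norms satisfy $\sup\|R_{a,b}\|<1$. In particular, $R_{a,a+1}$ is constant.

Set $e_{t,t}=r_{t,t}=x_t-\mu_t$ and $F_{t,t}=B_{t,t}=\Gamma_t$. For $a<b$, abbreviate $e=e_{a+1,b}$, $F=F_{a+1,b}$, $r=r_{a,b-1}$, $B=B_{a,b-1}$ and $R=R_{a,b}$, and define

$$
\begin{aligned}
e_{a,b}&=e-F^{1/2}RB^{-1/2}r, & F_{a,b}&=F^{1/2}(I-RR^\top)F^{1/2},\\
r_{a,b}&=r-B^{1/2}R^\top F^{-1/2}e, & B_{a,b}&=B^{1/2}(I-R^\top R)B^{1/2}.
\end{aligned}\tag{2}
$$

The *lattice law* with these parameters is the density $\prod_{b=1}^T\mathcal N(e_{1,b};0,F_{1,b})$.

Here $e_{a,b}$ is the error in predicting $x_b$ from $x_{a:b-1}$, and $r_{a,b}$ is the error in predicting $x_a$ from $x_{a+1:b}$. The matrix $R_{a,b}$ is the partial correlation of $x_b$ and $x_a$ given the observations between them. Constant matrices $R_{a,b}$ give exactly the Gaussian laws.

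**Theorem 3.3.** *For $p\in\mathcal M^T_M$, the following are equivalent:*

*(i) $p^\leftarrow\in\mathcal M^T_{M'}$ for some $M'<T$;*

*(ii) every path law of $p$ is a lattice law with $R_{a,b}=0$ for $b-a>M$;*

*(iii) $p$ is two-way in $\mathcal M^T_M$.*

*In this case, the path laws of any backward model are the $p_s^\leftarrow$, with probabilities $c(s)$.*

*Proof sketch:* The full argument is in Appendix B, and has four steps.

1. Under (i), $p$ is a finite sum of Gaussian functions of $x_1$ when the other variables are fixed.
2. By Ax's theorem, this property cannot result from cancellation between forward kernels (Lemma A.2). Removing $x_T,x_{T-1},\dots$ in turn, we find that every forward kernel has a mean affine in $x_1$ and a covariance free of $x_1$.
3. Integrating out $x_1$ then leaves a mixture of Gaussian chains, and we repeat the argument. This produces recursion (2).
4. The reversed paths are Gaussian chains, so linear independence matches them with the paths of the backward model.

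### 3.2 Regime-dependent Causal Direction

By Theorem 3.3, a model is two-way in $\mathcal A^T_M$ exactly when its paths are lattice laws for which $F_{1,b}$ is constant for $b>M$ and $B_{a,T}$ is constant for $a\le T-M$. One might expect these conditions to force linearity, as they do for two variables. This is true only at low orders.

**Theorem 3.4.** *Fix $d\ge1$ and $T>M\ge1$.*

*(i) If $M=1$, or if $d=1$ and $M\le3$, then every $p\in\mathcal A^T_M$ with a non-linear regime has identifiable direction in $\mathcal A^T_M$.*

*(ii) In all other cases, some $p\in\mathcal A^T_M$ with a single non-linear regime and isotropic noise is stationary and satisfies $p^\leftarrow=p$. If $T\ge2M-1$, there is also a two-way model with a non-linear regime for which both directions have isotropic additive noise and Gaussian initial laws.*

The last model satisfies the assumptions of Balsells-Rodas et al. (2024b) in both directions. Its causal graphs are therefore identifiable once a direction is chosen, but the distribution does not determine that choice.

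Common restrictions on the mechanisms remove the exceptions at every order.

**Corollary 3.5.** *For any $d$ and $M$, the direction of $p$ is identifiable in $\mathcal M^T_M$ under either assumption:*

*(i) some regime has a non-constant mean that is not affine in the furthest lag on which it depends;*

*(ii) the initial laws are Gaussian, the noise is additive, some regime is non-linear, and each mean is either a polynomial or a sum of functions of single lags.*

Assumption (i) holds whenever some mean is bounded and non-constant, as for the cosine networks used by Balsells-Rodas et al. (2024b). At the largest lag, no condition on the initial laws is needed.

**Proposition 3.6.** *Let $p\in\overline{\mathcal M}{}^T_M$ and $p^\leftarrow\in\overline{\mathcal M}{}^T_{M'}$ for some $M'<T$. Then every regime with positive probability at time $M+1$ has a mean that is affine in its $M$-th lag.*

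In particular, the reversal of a stationary first-order MSM with a non-linear regime is not an MSM of any order. Theorem 3.4(ii) is proved in Section 4, and the other three statements in Appendix C.

### 3.3 Freely Switching Regimes

Affine regimes with additive noise and Gaussian initial laws always satisfy Theorem 3.3(ii). However, the number of backward regimes may grow with $T$, so switching can itself carry a direction.

We say that a model has *last-lag switching* if there are common parameters $\mu,\Gamma,R_1,\dots,R_{M-1}$ and functions $R_M^{(1)},\dots,R_M^{(K)}$ such that each $p_s$ is the lattice law with

$$
\mu_t=\mu,\qquad\Gamma_t=\Gamma,\qquad R_{a,b}=R_{b-a}\ \ (b-a<M),\qquad R_{b-M,b}=R_M^{(s_b)},
$$

and $R_{a,b}=0$ for $b-a>M$.

**Theorem 3.7.** *Assume that the Jacobian of each regime mean with respect to its $M$-th lag is non-singular at some point.*

*(i) Let $p\in\mathcal M^T_M$ have $c(s)>0$ for all $s$. Let $L\ge K$ and $T\ge2M+L^{2M}$. Then $p^\leftarrow$ is a model in $\mathcal M^T_M$ with at most $L$ regimes if and only if $p$ has last-lag switching.*

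*(ii) Let the regimes be affine with additive noise, let $s_t$ be a Markov chain with positive transition probabilities, and let $(x_{t-M:t-1},s_t)$ be stationary. Let $T\ge2M$. Then $p^\leftarrow$ is a model in $\overline{\mathcal M}{}^T_M$ with affine regimes and additive noise if and only if $p$ has last-lag switching with constant partial correlations.*

The proof is in Appendix D. As an illustration of (ii), take $x_t=\alpha_{s_t}x_{t-1}+\sigma_{s_t}\varepsilon_t$ with standard Gaussian noise and all $\alpha_k\ne0$. A backward affine MSM exists exactly when all $|\alpha_k|<1$ and $\sigma_k^2/(1-\alpha_k^2)$ does not depend on $k$.

## 4 Non-linear Reversible Processes

This section proves Theorem 3.4(ii). Both examples are lattice laws with $\mu_t=0$ and $\Gamma_t=I$, and all partial correlations not listed are zero.

By Lemma B.1, shift-invariant parameters define a stationary process. Reversal acts on the parameters by reflecting the time indices and transposing each $R_{a,b}$.

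**Several channels, two lags.** Let $d\ge2$ and $0<\rho<1$. Write $\theta$ for the last coordinate of $x$, and set

$$
O(x)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}\oplus I_{d-2},\qquad R_{a,a+2}=\rho\,O(x_{a+1}).
$$

Since $O$ is orthogonal, (2) gives

$$
x_t=\rho\,O(x_{t-1})\,x_{t-2}+\sqrt{1-\rho^2}\,\varepsilon_t,\qquad\varepsilon_t\sim\mathcal N(0,I).
$$

The mean is non-linear. Since $O$ is symmetric, the process equals its reversal in law. Its windows belong to $\mathcal A^T_M$ for every $M\ge2$.

The two causal readings need not even share a skeleton. For $d=3$, the forward model joins $x^{(3)}_t$ to $x^{(1)}_{t+1}$ and not to $x^{(1)}_{t-1}$. The backward model does the opposite.

**One channel, four lags.** For $d=1$, put $\ell_{a,b}=\log(1-R_{a,b}^2)$. Then (2) gives

$$
F_{1,b}=\Gamma_b\exp\sum_{a<b}\ell_{a,b},\qquad B_{a,T}=\Gamma_a\exp\sum_{b>a}\ell_{a,b}.\tag{3}
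$$

Let $g_t=\tfrac14\cos x_t$. For $2\le b-a\le4$, take $R_{a,b}=\sqrt{1-\exp\ell_{a,b}}$ with

$$
\ell_{a,a+2}=-1+g_{a+1},\qquad
\ell_{a,a+3}=-1-g_{a+1}-g_{a+2},\qquad
\ell_{a,a+4}=-1+g_{a+2}.
$$

These values lie in $[-\frac32,-\frac12]$, so each $R_{a,b}$ is analytic and $\sup|R_{a,b}|<1$.

The terms $g_t$ cancel in both sums in (3). Hence $F_{1,b}=\exp(-3)$ for $b>4$, and $B_{a,T}=\exp(-3)$ for $a\le T-4$. Moreover, $F_{a+1,a+4}=B_{a,a+3}=\exp(-2-g_{a+2})$. The process therefore satisfies

$$
x_t=\sqrt{1-\exp\!\big(\tfrac14\cos x_{t-2}-1\big)}\;x_{t-4}+h(x_{t-1},x_{t-2},x_{t-3})+\exp(-\tfrac32)\,\varepsilon_t
$$

for an analytic function $h$ determined by (2). This mean is non-linear. The parameters are invariant under shifts and under reversal, so the process is stationary and equals its reversal in law. Its windows belong to $\mathcal A^T_M$ for every $M\ge4$.

**Gaussian initial laws.** Suppose $T\ge2M-1$. For every $t\ne M$, replace $O(x_t)$ by $I$ in the first example and $g_t$ by $0$ in the second. The forward and backward noise covariances are unchanged, and a non-linear kernel remains at time $M+1$ or $M+2$, respectively.

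Now $R_{a,b}$ is constant unless $a<M<b$, so both $x_{1:M}$ and $x_{T-M+1:T}$ are Gaussian. Taking the distinct kernels as regimes gives the required model. ∎

## 5 Conclusions

An analytic Gaussian MSM can be reversed only path by path, and its reversible paths are the lattice laws. Under additive noise, non-linearity guarantees an identifiable direction up to one lag for multivariate series and up to three lags for scalar series. Both bounds are sharp.

The full classification assumes the initial laws in (1). For arbitrary initial laws we have proved only Proposition 3.6 and Theorem 3.7(ii). In particular, the scalar cases $M=2,3$ of Theorem 3.4(i) remain open for general stationary MSMs. All our results concern distributions, and finite-sample tests of the direction are left for future work.

## A Finite sums of Gaussian functions

Let $\mathcal Q$ be the space of real polynomials of degree at most two in a vector variable $x$. Let $\mathcal G$ be the linear span of $\{e^Q:Q\in\mathcal Q\}$. We identify functions that agree almost everywhere.

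### A.1 Preliminaries

We use three standard facts.

- A non-zero real analytic function on a Euclidean space vanishes only on a null set.
- A non-zero combination of functions $e^{\alpha\tau^2+\beta\tau}$ has a single dominant term as $\tau\to+\infty$, and likewise as $\tau\to-\infty$.
- Exponentials of elements of $\mathcal Q$ that are distinct modulo constants are linearly independent. This follows from the previous fact by restricting to a generic line; compare Yakowitz and Spragins (1968).

Let $\mathbb F$ be the field of quotients of real analytic functions of $x$. An element of $\mathbb F$ with zero gradient is a real constant. Applied to $\mathbb F$ and its partial derivatives, Theorem 3 of Ax (1971) gives the following.

**Proposition A.1** (Ax, 1971). *If real analytic functions $q_1,\dots,q_n$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(q_1,\dots,q_n,e^{q_1},\dots,e^{q_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

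### A.2 Separating the kernels of a mixture

In the next lemma, $x$ and $y$ may have different dimensions.

**Lemma A.2.** *Let $\mathcal N(y;m_j(x),\Sigma_j(x))$, $1\le j\le n$, be distinct Gaussian kernels, and let $W_j(x)$ be non-zero integrable functions. Suppose that, for almost every $y$,*

$$
H(\cdot,y):=\sum_j W_j(\cdot)\,\mathcal N(y;m_j(\cdot),\Sigma_j(\cdot))\in\mathcal G.
$$

*Then each $\Sigma_j$ is constant, each $m_j$ is affine, and each $W_j$ belongs to $\mathcal G$.*

*Proof.* Put $P_j=\Sigma_j^{-1}$ and $\eta_j=P_jm_j$. Then $H=\sum_jU_j(x)e^{q_j(x,y)}$, where

$$
q_j=\eta_j(x)^\top y-\tfrac12y^\top P_j(x)y,\qquad
U_j=W_j\det(2\pi\Sigma_j)^{-1/2}\exp\big(-\tfrac12m_j^\top P_jm_j\big).
$$

**Step 1: the coefficients lie in $\mathbb F$.** Choose $x_0$ at which the pairs $(\eta_j,P_j)$ are distinct. The functions $e^{q_j(x_0,\cdot)}$ are continuous and linearly independent, so they remain independent on any set of full measure. Hence there are $y_1,\dots,y_n$ with $H(\cdot,y_l)\in\mathcal G$ and $\det[e^{q_j(x_0,y_l)}]\ne0$. Cramer's rule gives $U_j\in\mathbb F$.

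**Step 2: a countable set of exponents.** Let $V$ be the finite-dimensional real space spanned by $\mathcal Q$ and the entries of all $\eta_j$ and $P_j$. Let $\mathbb K\subset\mathbb F$ be the field generated over $\mathbb R$ by $V$, the $U_j$, and their partial derivatives of all orders. It is closed under differentiation and does not depend on $y$. Define the additive group

$$
\Lambda=\{q\in V:e^q\in\mathbb K\}\supseteq\mathbb R .
$$

We claim that $\Lambda/\mathbb R$ is countable. The field $\mathbb K$ is the union of an increasing sequence of finitely generated extensions $\mathbb K_N$ of $\mathbb R$, each containing $V$. By Proposition A.1, the group $\{q\in V:e^q\in\mathbb K_N\}/\mathbb R$ spans a finite-dimensional $\mathbb Q$-space. It is therefore countable, and the claim follows by taking the union over $N$.

**Step 3: independence over $\mathbb K$.** If $v_1,\dots,v_k\in V$ lie in different cosets of $\Lambda$, then the $e^{v_i}$ are linearly independent over $\mathbb K$.

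Otherwise, take a shortest relation. After relabelling and dividing by its first term, it reads $1+\sum_{i\ge2}u_ie^{v_i-v_1}=0$, with non-zero $u_i\in\mathbb K$. Each partial derivative gives a shorter relation, whose terms must all vanish. Thus $u_2e^{v_2-v_1}$ is a non-zero constant. This gives $v_2-v_1\in\Lambda$, a contradiction.

**Step 4: the exponents are quadratic in $x$.** Call $i$ and $j$ equivalent if $q_i-q_j$ does not depend on $x$.

If $i$ and $j$ are not equivalent, the polynomial map $y\mapsto(q_i-q_j)(\cdot,y)\in V/\mathbb R$ is non-zero and vanishes at $y=0$. It is therefore non-constant and has null fibres. By Step 2, $(q_i-q_j)(\cdot,y)\notin\Lambda$ for almost every $y$.

The equivalence class $J$ of an index $j$ contributes $D_Je^{q_j}$ to $H$, where

$$
D_J(\cdot,y)=\sum_{i\in J}U_i\,e^{(q_i-q_j)(y)}\in\mathbb K .
$$

The exponents $(q_i-q_j)(y)$, $i\in J$, are distinct polynomials of degree at most two that vanish at zero. Their exponentials are thus linearly independent, and $D_J(\cdot,y)\ne0$ for almost every $y$.

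Fix $y$ outside all the null sets above, and write $H(\cdot,y)=\sum_l\gamma_le^{Q_l}$ with $Q_l\in\mathcal Q$. By Step 3, this identity holds separately on each coset of $\Lambda$. Hence

$$
0\ne D_J(\cdot,y)\,e^{q_j(\cdot,y)}=\sum_{l:\;Q_l\in q_j(\cdot,y)+\Lambda}\gamma_le^{Q_l}.\tag{4}
$$

In particular, $q_j(\cdot,y)\in\Lambda+\mathcal Q$. The polynomial map $y\mapsto q_j(\cdot,y)\in V/\mathcal Q$ therefore takes countably many values on a set of full measure. It must be constant, and its value at $y=0$ is zero. So all entries of $\eta_j$ and $P_j$ belong to $\mathcal Q$.

Dividing (4) by $e^{q_j(\cdot,y)}$ now shows that $D_J(\cdot,y)\in\mathcal G$ for almost every $y$. Choose $|J|$ such values $y_l$ for which the constant matrix $[e^{(q_i-q_j)(y_l)}]$ is invertible. Solving the linear system gives $U_i\in\mathcal G$ for all $i\in J$.

**Step 5: the kernels are affine.** The entries of $P_j$ are polynomials, and they are bounded because $\Sigma_j\succeq\epsilon I$. Hence $P_j$ is constant and $m_j$ has degree at most two.

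Suppose $m_j$ has degree two. Then $m_j^\top P_jm_j$ grows like $\tau^4$ along the rays $x=\tau\theta$, for an open set of directions $\theta$. For almost every $\theta$, the restriction of $U_j$ to the ray is non-zero, so $|U_j(\tau\theta)|\ge e^{-C_\theta\tau^2}$ for large $\tau$. Thus $|W_j|\to\infty$ along a set of rays of positive measure, contradicting integrability.

So $m_j$ is affine. It follows that $W_j$ is $U_j$ times the exponential of an element of $\mathcal Q$, and $W_j\in\mathcal G$. ∎

**Lemma A.3.** *An integrable element of $\mathcal G$ is a finite linear combination of Gaussian densities.*

*Proof.* Write it as $\sum_l\gamma_le^{Q_l}$, with all $\gamma_l\ne0$ and the $Q_l$ distinct modulo constants. Suppose the quadratic part of some $Q_l$ is non-negative in a direction $\theta\ne0$.

Write $Q_l(x+\tau\theta)=Q_l(x)+\beta_l(x)\tau+\alpha_l\tau^2$, and group the terms with the same pair $(\alpha_l,\beta_l(\cdot))$. For almost every $x$, different groups have different exponents in $\tau$, and each group has a non-zero coefficient $\sum\gamma_le^{Q_l(x)}$. Since $\max_l\alpha_l\ge0$, the dominant term fails to decay at one end of the line. This contradicts Fubini's theorem. ∎

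## B Proof of Theorem 3.3

### B.1 Properties of lattice laws

**Lemma B.1.** *Under a lattice law, for all $a\le b$,*

$$
p(x_b\mid x_{a:b-1})=\mathcal N(e_{a,b};0,F_{a,b}),\qquad
p(x_a\mid x_{a+1:b})=\mathcal N(r_{a,b};0,B_{a,b}).
$$

*Its parameters are unique. Its marginals on intervals are the lattice laws with the restricted parameters, and its reversal is the lattice law with the reflected and transposed parameters. Every lattice law is a Gaussian chain.*

*Proof.* We construct densities $p_{a,b}(x_{a:b})$ by induction on $b-a$, so that

$$
p_{a,b}=p_{a,b-1}\,\mathcal N(e_{a,b};0,F_{a,b})=p_{a+1,b}\,\mathcal N(r_{a,b};0,B_{a,b}).\tag{5}
$$

Empty intervals have density $1$, and $p_{a,a}=\mathcal N(\mu_a,\Gamma_a)$.

Let $a<b$ and use the notation of (2). By induction, $x_b-e$, $x_a-r$, $F$ and $B$ are analytic functions of $x_{a+1:b-1}$ alone. Define $p_{a,b}$ as $p_{a+1,b-1}$ times the centred Gaussian density of $(e,r)$ with covariances $F,B$ and cross-covariance $F^{1/2}RB^{1/2}$. Conditioning this Gaussian on $r$, or on $e$, gives (2) and the two factorisations in (5).

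Equation (5) shows that $p_{1,T}$ is the lattice law and that the $p_{a,b}$ are its marginals. The construction is symmetric in the two ends. The parameters are marginal moments and normalised conditional cross-covariances, so the law determines them.

Finally, the square root is analytic on positive definite matrices, and $F_{a,b}\succeq(1-\sup\|R_{a,b}\|^2)F_{a+1,b}$. All the forward conditionals are therefore Gaussian kernels. ∎

**Lemma B.2.** *Distinct Gaussian chains are linearly independent.*

This is the unrestricted-memory form of the linear independence result of Balsells-Rodas et al. (2024b).

*Proof.* Group a finite linear relation according to the last kernel. At almost every history, distinct kernels give distinct Gaussian densities, so the coefficient of each group vanishes. Each coefficient is a combination of distinct shorter chains, and induction on the length applies. ∎

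### B.2 Removing the first observation

**Lemma B.3.** *Let $1\le m<n$, and consider a finite sum*

$$
p(x_{1:n})=\sum_i\pi_i(x_{1:m})\prod_{t=m+1}^nf_{i,t}(x_t\mid x_{1:t-1}),
$$

*where the $\pi_i\ge0$ are non-zero and integrable, and the $f_{i,t}$ are Gaussian kernels. Suppose $p(\cdot,x_{2:n})\in\mathcal G$ for almost every $x_{2:n}$. Then every $f_{i,t}$ has a mean affine in $x_1$ and a covariance that does not depend on $x_1$.*

*Proof.* Group the terms by their last kernel, so that $p=\sum_jW_j(x_{1:n-1})f_j(x_n\mid x_{1:n-1})$ with distinct $f_j$. By positivity, no $W_j$ is zero.

Put $w=x_{2:n-1}$. For almost every $w$, the kernels $f_j$ are distinct as functions of $x_1$, the functions $W_j(\cdot,w)$ are integrable, and $p(\cdot,w,y)\in\mathcal G$ for almost every $y$. Apply Lemma A.2 to the indices with $W_j(\cdot,w)\ne0$.

For each $j$, this gives the conclusion for $f_j$ on a set of $w$ of positive measure, and hence everywhere by analyticity. It also gives $W_j(\cdot,w)\in\mathcal G$ for almost every $w$. If $n-1>m$, each $W_j$ satisfies the hypotheses with $n-1$ in place of $n$, and we conclude by induction. ∎

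### B.3 Conclusion

**(i) implies (ii).** Under (i), the marginal $p(x_{a:T})$ belongs to $\mathcal G$ as a function of $x_a$, for every $a$. We show by induction on $a$ that each path marginal $p_s(x_{a:T})$ is a Gaussian chain. This holds for $a=1$.

Assume it holds for some $a<T$. Apply Lemma B.3 to $p(x_{a:T})$ with $m=1$. For every path and every $b>a$, we obtain

$$
p_s(x_b\mid x_{a:b-1})=\mathcal N(x_b;A_bx_a+u_b,S_b),
$$

where $A_b,u_b,S_b$ are analytic functions of $x_{a+1:b-1}$ and $S_b\succeq\epsilon I$.

Under $p_s$, the marginal of $x_a$ is Gaussian. Successive Bayes updates then show that $x_a$ given $x_{a+1:b-1}$ is a non-degenerate Gaussian with analytic moments. Consequently, the same is true of the pair $(x_a,x_b)$ given $x_{a+1:b-1}$. The covariance of $x_b$ given $x_{a+1:b-1}$ is at least $S_b$. Hence $p_s(x_{a+1:T})$ is a Gaussian chain, which completes the induction.

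We have also shown that $(x_a,x_b)$ is Gaussian given $x_{a+1:b-1}$ for all $a<b$. Let $R_{a,b}$ be its normalised cross-covariance, which is analytic. By Gaussian conditioning, the prediction errors and their covariances obey (2).

The bounds $F_{a,b}\succeq\epsilon I$ and $F_{a+1,b}\preceq\Gamma_b$ give $I-R_{a,b}R_{a,b}^\top\succeq\epsilon\|\Gamma_b\|^{-1}I$. So $p_s$ is a lattice law. If $b-a>M$, then $p_s(x_b\mid x_{a:b-1})=f_{s_b}$ does not depend on $x_a$, and therefore $R_{a,b}=0$.

**(ii) implies (iii).** By Lemma B.1, each $p_s^\leftarrow$ is a Gaussian chain. Since $R_{a,b}=0$ for $b-a>M$, its kernels use at most $M$ lags. Collecting the finitely many initial laws and kernels writes $p^\leftarrow=\sum_sc(s)p_s^\leftarrow$ in the form (1).

Clearly (iii) implies (i). The final assertion follows by applying Lemma B.2 to two representations of $p^\leftarrow$. ∎

## C Proofs for Section 3.2

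**Proof of Theorem 3.4(i).** Let $p$ be two-way in $\mathcal A^T_M$, and fix a path. It suffices to show that all its $R_{a,b}$ are constant, since the path law is then Gaussian and its regimes are affine. For $M=1$ this is immediate from Theorem 3.3.

Let $d=1$. By Theorem 3.3, the sums in (3) are constant for $b>M$ and for $a\le T-M$. Each $\ell_{a,a+1}$ is constant. If $M=2$, the second sum shows that each $\ell_{a,a+2}$ is constant too.

If $M=3$, then for each $a\le T-3$ both

$$
\ell_{a,a+2}(x_{a+1})+\ell_{a,a+3}(x_{a+1},x_{a+2})\quad\text{and}\quad
\ell_{a+1,a+3}(x_{a+2})+\ell_{a,a+3}(x_{a+1},x_{a+2})
$$

are constant. Their difference is a function of $x_{a+1}$ minus a function of $x_{a+2}$. Hence these two functions are constant, and so is $\ell_{a,a+3}$.

In both cases every $R_{a,b}^2$ is constant, and by continuity so is every $R_{a,b}$. ∎

**Proof of Corollary 3.5.** Suppose $p$ is two-way. By (2), the mean at time $b$ along a path is

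$$
m=\mu_b+\sum_{a<b}A_{a,b}(x_{a+1:b-1})\,r_{a,b-1},\qquad
A_{a,b}=F_{a+1,b}^{1/2}R_{a,b}B_{a,b-1}^{-1/2}.\tag{6}
$$

Each $A_{a,b}$ is bounded, and $r_{a,b-1}$ is $x_a$ minus a function of $x_{a+1:b-1}$.

If $m$ is non-constant, let $a$ be the smallest index with $A_{a,b}\not\equiv0$. Then $x_a$ is the furthest lag on which $m$ depends, and $m$ is affine in it. This rules out (i).

Under (ii), choose a path containing a non-linear regime, and let $b$ be the first time at which one occurs. Then $x_{1:b-1}$ is Gaussian, so every $r_{a,b-1}$ is affine. By (6), $A_{1,b}=\partial m/\partial x_1$.

If $m$ is a polynomial, this derivative is a bounded polynomial. If $m$ is a sum over lags, it depends on $x_1$ alone, whereas $A_{1,b}$ does not depend on $x_1$. In either case $A_{1,b}$ is constant. Subtract the affine function $A_{1,b}r_{1,b-1}$ and repeat with $x_2,\dots,x_{b-1}$. This shows that $m$ is affine, a contradiction. ∎

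**Proof of Proposition 3.6.** The backward model generates $x_1$ last, from one of finitely many Gaussian kernels. Hence $p(\cdot,x_{2:T})\in\mathcal G$ for almost every $x_{2:T}$. Apply Lemma B.3 with $m=M$, and read off its conclusion at $t=M+1$. ∎

## D Proof of Theorem 3.7

Under last-lag switching, the backward kernel at time $a$ depends on the path only through $s_{a+M}$. There are thus at most $K$ backward regimes. They are affine with additive noise when the partial correlations are constant. This proves sufficiency in both parts.

### D.1 Finite invariant sets of block laws

Let $\mathsf P_k$ be the Markov kernel that advances a block of $M$ observations by one step of regime $k$. In both parts, the existence of the backward model means that

$$
f_k(x_{M+1}\mid x_1,w)=\mathcal N(x_{M+1};A_k(w)x_1+u_k(w),S_k(w)),\qquad w=x_{2:M}.
$$

This follows from Theorem 3.3 in part (i), and holds by assumption in part (ii). By analyticity, $A_k(w)$ is invertible for almost every $w$.

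We use two elementary facts about a Markov kernel $\mathsf P$. First, if a finite signed measure $\nu$ is invariant, then so is its positive part. Indeed, $\nu^+\mathsf P\ge(\nu\mathsf P)^+=\nu^+$, and the masses agree.

Second, a kernel with an everywhere positive density has at most one invariant probability law. Otherwise, the positive and negative parts of the difference of two such laws would be invariant and mutually singular, yet both would have positive densities.

**Lemma D.1.** *A finite non-empty set $\mathcal S$ of probability densities on $\mathbb R^{dM}$ that is closed under every $\mathsf P_k$ has exactly one element.*

*Proof.* Suppose $N\mathsf P_k=N'\mathsf P_k$. For almost every $w$, an invertible affine image of $(N-N')(\cdot,w)$ has zero convolution with a Gaussian. Taking Fourier transforms gives $N=N'$.

So $\mathsf P_k$ permutes $\mathcal S$, and some power $\mathsf P_k^{Mn}$ fixes every element. This power has an everywhere positive density, so $|\mathcal S|=1$. ∎

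Suppose that, along every path, all blocks of $M$ consecutive observations have the same law $N$. In both parts of the theorem, each window of length $M+1$ will then have a lattice law $Nf_{s_b}$ whose two length-$M$ marginals equal $N$. Uniqueness of the lattice parameters gives last-lag switching. It remains to find $N$, and in part (ii) to show that it is Gaussian.

### D.2 Necessity in part (i)

Fix a path, and let $N_t$ be the density of $x_{t-M+1:t}$. Let $\tilde f_a$ be the backward regime that generates $x_a$ on the matching backward path. For $M\le t\le T-M$, factorising a window of length $2M$ in both directions gives

$$
N_t(x_{t-M+1:t})\prod_{b=t+1}^{t+M}f_{s_b}=N_{t+M}(x_{t+1:t+M})\prod_{a=t-M+1}^{t}\tilde f_a .
$$

Fixing $x_{t+1:t+M}$ and normalising shows that these $2M$ regimes determine $N_t$. Over all paths and all such $t$, the density $N_t$ therefore takes at most $L^{2M}$ values.

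Let $\mathcal S_j$ be the set of its values with $t\le M+j$. The sets $\mathcal S_0\subseteq\dots\subseteq\mathcal S_{T-2M}$ are non-empty and have at most $L^{2M}\le T-2M$ elements. Hence $\mathcal S_{j+1}=\mathcal S_j$ for some $j$. Since all paths are allowed, $\mathcal S_j$ is closed under every $\mathsf P_k$. By Lemma D.1, there is a single initial law $N$, and every regime preserves it.

### D.3 Necessity in part (ii)

Let $Q$ be the transition matrix of the regimes, and let $W_k$ be the joint density of $x_{1:M}$ and the event $s_{M+1}=k$. Put $x=x_{1:M}$ and $y=x_{M+1:T}$.

Distinct sequences $s_{M+1:T}$ give distinct Gaussian kernels for $y$ given $x$. Their weights are positive multiples of the $W_k$. The backward regimes are affine with constant covariances, and the backward initial block is disjoint from $x$ because $T\ge2M$. Hence $p(\cdot,y)\in\mathcal G$ for almost every $y$.

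By Lemmas A.2 and A.3, we can write $W_k=\sum_N\nu(k,N)N$, where $N$ ranges over finitely many Gaussian densities.

Stationarity gives $W_l=\sum_kQ_{kl}\,W_k\mathsf P_k$, and each $N\mathsf P_k$ is Gaussian. By linear independence of Gaussian densities, the signed measure $\nu$ is invariant for the chain that moves from $(k,N)$ to $(l,N\mathsf P_k)$ with probability $Q_{kl}$. Its positive part is non-zero and invariant.

Since every $Q_{kl}$ is positive, the finite set $\{N\mathsf P_k:\nu(k,N)>0\}$ is closed under all regimes. Lemma D.1 yields a Gaussian law $N$ preserved by each of them.

The product of $N$ with the stationary law of $Q$ is then invariant for $(x_{t-M:t-1},s_t)$. The $M$-step kernel of this process has a positive density, so this is its only invariant law. Thus every block has law $N$ along every path. The path laws are Gaussian, so their partial correlations are constant. ∎
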